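# STRONG CONSISTENCY UNDER THE MINIMAL DESIGN CONDITION FOR THE HETEROSCEDASTIC PARTLY LINEAR MODEL WITH NEGATIVELY ASSOCIATED ERRORS

Claude

*Autonomous unpublished manuscript*

We determine the fixed designs for which the slope in $y_i=x_i\beta+g(t_i)+\sigma_ie_i$ can be estimated consistently. Let $g$ range over a space $\mathcal G$ which is the sum of a reproducing kernel Hilbert space and a finite dimensional space, as in spline smoothing. Let the errors be centered and negatively associated, with bounded moments of some order $p>2$. Then the penalized weighted least squares estimator is strongly consistent throughout this model if and only if $\sum_i(x_i-h(t_i))^2=\infty$ for every $h\in\mathcal G$. If this condition fails, no estimator is consistent, even for normal errors. The convergence is uniform over smoothing parameters in a compact subset of $(0,\infty)$, and over working variance functions that are bounded away from zero and lie in a Hölder ball of order $\alpha>1/2$. Both may therefore be chosen from the data by any rule. The value $\alpha=1/2$ is not admissible. For first order splines with diagonal weights, bounded second moments suffice under negative association, but not for martingale differences. We also find the exact design conditions for Lipschitz $g$ and for continuous $g$.

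**Key words:** Partly Linear Model, Negatively Associated Errors, Partial Spline, Estimated Weights, Strong Consistency, Minimal Design Condition.

**AMS subject classifications:** 62G05, 62G20, 60F15.

## 1. Introduction

We study observations of the form

$$y_i=x_i\beta+g(t_i)+\varepsilon_i,\qquad \varepsilon_i=\sigma_ie_i,\qquad \sigma_i^2=f(u_i),\qquad i\ge1.\tag{1.1}$$

The design $(x_i,t_i,u_i)\in\mathbb R\times T\times[0,1]$ is known and nonrandom, the functions $f$ and $g$ are unknown, and $\beta$ is to be estimated.

Engle et al. [7] introduced the partly linear model and fitted it by penalized least squares. The resulting partial spline estimator and its kernel counterparts were analyzed by Heckman [9], Rice [18] and Speckman [21]. Estimated weights were treated for linear models by Carroll [4] and Robinson [19], and by empirical process methods by Andrews [1]. For negatively associated (NA) errors, Liang and Jing [14] proved strong consistency of estimators built on linear smoothers, using two moments for known weights and four for estimated weights; see also Baek and Liang [2]. Their conditions, like those usual in this literature, require the sum of squares of the $x_i$, after smoothing in $t$, to be of exact order $n$.

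When $g$ ranges over a finite dimensional space and the weights are known, much more is true. Lai, Robbins and Wei [12] proved that least squares is strongly consistent as soon as this sum of squares diverges, however slowly, and Chen, Lai and Wei [5] extended the result to other dependent errors and to generalized least squares. When $g$ is a Gaussian process, weak consistency of generalized least squares is governed by a Cameron–Martin condition. For this and related work on spatial confounding, see Bolin and Wallin [3] and Gilbert, Ogburn and Datta [8].

Our purpose is to prove a theorem of Lai–Robbins–Wei type for (1.1), valid for every fixed $g$ in an infinite dimensional space. It gives one condition on the design that is both necessary and sufficient. Nothing is assumed about the spacing or order of the $t_i$ and $u_i$, or about the size of the $x_i$. The theorem also covers variance functions, working autocorrelations and smoothing parameters estimated from the same data. We know of no earlier result for nonparametrically estimated weights under the minimal condition, even in the linear model.

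Section 2 defines the estimators and lists the assumptions. Section 3 states the results, and Section 4 proves them.

## 2. (Weighted) Penalized Least Squares Estimations

Let $T$ be any set. Let $\mathcal H$ be a Hilbert space of functions on $T$ with reproducing kernel $K$, and let $\mathcal G_0$ be a finite dimensional space of functions on $T$. Put

$$\mathcal G=\mathcal G_0+\mathcal H,\qquad J(h)=\min\{\|h_1\|_{\mathcal H}^2:\ h_1\in\mathcal H,\ h-h_1\in\mathcal G_0\}.$$

The main example is the *spline of order $m$*. Here $T$ is an interval, $\mathcal G_0$ consists of the polynomials of degree less than $m$, and $J(h)=\int_T(h^{(m)})^2$. Since $T$ is arbitrary, further regressors can be placed in $\mathcal G_0$, so the setting covers each coordinate of a vector slope.

Fix $M\ge2$ and $1/2<\alpha\le1$. Let $\Theta_M$ be the set of pairs $\theta=(s,\rho)$, where $s$ is a function on $[0,1]$ and $\rho$ is an even sequence on $\mathbb Z$, such that

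$$M^{-1}\le s\le M,\qquad |s(u)-s(u')|\le M|u-u'|^\alpha,$$

$$|\rho(k)|\le M(1+|k|)^{-2\alpha},\qquad \sum_k\rho(k)\cos kv\ge M^{-1}\quad(v\in\mathbb R).$$

This set is compact for the distance $d(\theta,\theta')=\sup|s-s'|+\sup|\rho-\rho'|$. The working covariance matrix is

$$V_\theta=\big(s(u_i)s(u_j)\rho(i-j)\big)_{i,j}.$$

There is a $\kappa=\kappa(\alpha,M)\in(0,1]$ such that $\kappa I\le V_\theta\le\kappa^{-1}I$ for every sample size. We call $\theta$ *diagonal* if $\rho(k)=0$ for $k\ne0$.

For $z\in\mathbb R^n$ and $\lambda>0$, and with $h$ standing also for the vector $(h(t_i))$, define

$$Q_n(z;\theta,\lambda)=\min_{h\in\mathcal G}\big\{(z-h)'V_\theta^{-1}(z-h)+\lambda J(h)\big\}.$$

The estimator $\hat\beta_n(\theta,\lambda)$ is the value of $b$ that minimizes $Q_n(y-bx;\theta,\lambda)$. The choice $V_\theta=I$ gives the ordinary partial spline estimator. The choice $V_\theta=\operatorname{diag}(\hat f_n(u_i))$ gives the weighted estimator, where $\hat f_n$ is any estimate of $f$ whose square root obeys the constraints on $s$.

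Let $D_n(\lambda)$ and $G_n(\lambda)$ be the values of $Q_n$ at $z=x$ and $z=g$ when $V_\theta=I$. In particular,

$$D_n:=D_n(1)=\min_{h\in\mathcal G}\Big\{\sum_{i=1}^n(x_i-h(t_i))^2+J(h)\Big\}.$$

If $D_n=0$, we set $\hat\beta_n=0$. Clearly $D_n(\lambda)$ is nondecreasing in $n$ and in $\lambda$, and lies between $\min(1,\lambda)D_n$ and $\max(1,\lambda)D_n$. Also $G_n(\lambda)\le\lambda J(g)$ for $g\in\mathcal G$.

We shall use the following assumptions.

- **(C1)** The $\varepsilon_i$ are NA, $E\varepsilon_i=0$, and $\mu:=\sup_iE|\varepsilon_i|^p<\infty$.
- **(C2)** One of the following holds:
  - (i) $p>2$, the space $\mathcal G$ is arbitrary, and $\Theta=\Theta_M$;
  - (ii) $p=2$, the penalty is that of the spline of order one, and $\Theta$ is the set of diagonal elements of $\Theta_M$.
- **(C3)** $\sum_{i=1}^\infty(x_i-h(t_i))^2=\infty$ for every $h\in\mathcal G$.

The errors need not be identically distributed, and their true covariance matrix need not have the form $V_\theta$.

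**Remark 2.1:** For $n\le N$, let

$$\mathcal C_n=\Big\{c\in\mathbb R^N:\ c_i=0\text{ for }i>n,\ \sum_ic_ih(t_i)=0\text{ for }h\in\mathcal G_0\Big\}.$$

These spaces increase with $n$. Let the columns of $O_n$ be an orthonormal basis of $\mathcal C_n$, and put $R_n(\Sigma)=O_n(O_n'\Sigma O_n)^{-1}O_n'$, with $R_n(\Sigma)=0$ if $\mathcal C_n=\{0\}$. Take

$$\Sigma=V_\theta+\lambda^{-1}\big(K(t_i,t_j)\big),\qquad R_n=R_n(\Sigma).$$

Minimizing first over $\mathcal H$ and then over $\mathcal G_0$ gives the standard formula (see [22])

$$Q_n(z;\theta,\lambda)=z'R_nz=\max_{c\in\mathcal C_n}\{2c'z-c'\Sigma c\}.\tag{2.1}$$

The first $n$ entries of $R_nz$ form the weighted residual vector $V_\theta^{-1}(z-h)$ of the minimizer $h$. Consequently,

$$\hat\beta_n(\theta,\lambda)-\beta=\frac{g'R_nx+Z_n(\theta,\lambda)}{x'R_nx},\qquad Z_n(\theta,\lambda):=\varepsilon'R_nx,\tag{2.2}$$

$$\kappa D_n(\lambda)\le x'R_nx\le\kappa^{-1}D_n(\lambda),\qquad g'R_ng\le\kappa^{-1}G_n(\lambda).\tag{2.3}$$

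## 3. Main Results

In our notation the finite dimensional result reads as follows.

**Theorem 3.1:** ([12]) *Let $\mathcal H=\{0\}$ and $V_\theta=I$. Suppose that $\sum c_i\varepsilon_i$ converges a.s. whenever $\sum c_i^2<\infty$. If $g\in\mathcal G_0$ and $D_n\to\infty$, then $\hat\beta_n-\beta=o(D_n^{-1/2}(\log D_n)^\gamma)$ a.s. for every $\gamma>1/2$.*

**Definition:** ([10]) A family of random variables is *negatively associated* if any two coordinatewise nondecreasing functions of disjoint finite subfamilies have nonpositive covariance, provided the covariance exists.

Our principal result says that the penalized estimator succeeds on every design on which any estimator succeeds.

**Theorem 3.2:** *For model (1.1), assume (C2). The following statements are equivalent.*

- (a) *Condition (C3) holds.*
- (b) $D_n\to\infty$.
- (c) *For all $\beta$, all $g\in\mathcal G$, all errors satisfying (C1), and all random $\hat\theta_n\in\Theta$ and $\hat\lambda_n\in[M^{-1},M]$,*
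$$\hat\beta_n(\hat\theta_n,\hat\lambda_n)\to\beta\quad a.s.\tag{3.1}$$
- (d) *Some sequence of estimators converges in probability to $\beta$, for all $\beta$ and all $g\in\mathcal G$, when the $\varepsilon_i$ are independent $N(0,1)$.*

This rests on an inequality whose constants depend neither on the design nor on $\mathcal G$.

**Theorem 3.3:** *For model (1.1), assume (C1) and (C2), and let $\gamma>1/p$.*

(i) *There is a random variable $\xi$ with $E\xi^p\le C(p,\mu,\alpha,M,\gamma)$ such that, for every function $g$ and all $n$ and $\lambda>0$ with $D_n(\lambda)\ge1$,*

$$\sup_{\theta\in\Theta}|\hat\beta_n(\theta,\lambda)-\beta|\le\frac{\kappa^{-1}G_n(\lambda)^{1/2}+\xi\,\big[(1+\log D_n(\lambda))(1+|\log\lambda|)\big]^\gamma}{D_n(\lambda)^{1/2}}.\tag{3.2}$$

(ii) *Let $g\in\mathcal G$ and $D_n\to\infty$. For all random $\hat\theta_n\in\Theta$ and $\hat\lambda_n\in[M^{-1},M]$,*

$$\hat\beta_n(\hat\theta_n,\hat\lambda_n)-\beta=O\big(D_n^{-1/2}(\log D_n)^\gamma\big)\quad a.s.\tag{3.3}$$

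*Relation (3.1) also holds for unbounded $\hat\lambda_n$, provided $\liminf\hat\lambda_n>0$ and $\hat\lambda_n/D_n(\hat\lambda_n)\to0$ a.s.*

(iii) *Let $g\in\mathcal G$ and $D_n\to\infty$, and fix $\lambda>0$ and $\theta_0\in\Theta$. If $\hat\theta_n\in\Theta$ and $d(\hat\theta_n,\theta_0)\to0$ in probability, at any rate, then*

$$D_n^{1/2}\big(\hat\beta_n(\hat\theta_n,\lambda)-\hat\beta_n(\theta_0,\lambda)\big)\to0\quad\text{in probability}.$$

The next theorem shows that $\alpha>1/2$ is needed. It also shows that the error condition of Theorem 3.1, which martingale differences with bounded variances satisfy, is no longer enough in infinite dimensions.

**Theorem 3.4:** *Let $\beta=0$, $g=0$ and $\lambda=1$.*

(i) *Define $\Theta_M$ with $\alpha=1/2$, and let the $\varepsilon_i$ be independent $N(0,1)$. For every $\mathcal G$ there are a design satisfying (C3) and diagonal $\hat\theta_n\in\Theta_M$, computed from $y_1,\dots,y_n$, such that $\limsup|\hat\beta_n(\hat\theta_n,1)|=\infty$ a.s.*

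(ii) *Take the spline of order one on $T=\mathbb R$, with $V_\theta=I$. There are a design satisfying (C3) and martingale differences with $E\varepsilon_i^2\le1$ such that $\limsup|\hat\beta_n|=\infty$ a.s.*

The two classes of functions $g$ used in [14] are not Hilbert spaces. For them we decide when a consistent estimator exists. Let $\bar x_{ni}$ be the mean of those $x_j$ with $j\le n$ and $t_j=t_i$.

**Theorem 3.5:** *Let $T$ be a compact interval. Consider the following classes and design conditions.*

(i) *For Lipschitz $g$: $\sum_i(x_i-h(t_i))^2=\infty$ for every Lipschitz $h$.*

(ii) *For continuous $g$: either $\sum_{i\le n}(x_i-\bar x_{ni})^2\to\infty$, or there is no continuous $h$ with $x_i-h(t_i)\to0$.*

*If the condition holds, there are linear estimators converging a.s. to $\beta$ for all $\beta$, all $g$ in the class, and all errors satisfying (C1) with $p=2$. If it fails, no estimator is weakly consistent over the class, even for independent $N(0,1)$ errors.*

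**Remark 3.1:** Let the $t_i$ be distinct and dense in $T=[0,1]$, and take the spline of order $m$.

- If $x_i=\phi(t_i)$ with $\phi$ continuous, then (C3) holds exactly when $\phi\notin\mathcal G$. Thus $x$ may be a function of $t$.
- If $x_i=i^{-1/2}$, then $\sum(x_i-h(t_i))^2=\infty$ for every continuous $h$, because convergence would force $h=0$. So (C3) holds, although $D_n\le1+\log n$. By Theorem 3.5(ii), no estimator is consistent for all continuous $g$ on this design.

Inequality (3.2) applies also to $g\notin\mathcal G$. It gives (3.1), for $\hat\lambda_n\in[M^{-1},M]$, whenever $D_n\to\infty$ and $G_n(1)=o(D_n)$.

**Remark 3.2:** Let $h_n$ attain $D_n$. The parameters $(0,0)$ and $D_n^{-1/2}(1,-h_n)$ have mean vectors at distance at most one. Hence, for normal errors, no estimator improves on the order $D_n^{-1/2}$ uniformly over $\beta$ and $J(g)\le1$.

If the errors have covariance $V_{\theta_0}$, a linear estimator $c'y$ has finite maximal risk over $\beta$ and $J(g)\le1/\lambda$ only if $c\in\mathcal C_n$ and $c'x=1$. That risk is then $c'\Sigma c$, so $\hat\beta_n(\theta_0,\lambda)$ is the minimax linear estimator. Theorem 3.3(iii) shows that a consistent estimate of $\theta_0$ reproduces it to first order under (C3) alone.

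**Remark 3.3:** Under (C2)(i) the proof uses only the inequality $E|\sum c_i\varepsilon_i|^p\le C(\sum c_i^2)^{p/2}$, so it applies to any errors satisfying it. Under (C2)(ii) it also uses the invariance of negative association under reordering. We do not know whether $p=2$ suffices for splines of order $m\ge2$.

## 4. Proofs of the Main Results

Below, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_p$ is the $L^p$ norm. Absolute values of vectors and matrices are taken entrywise. Up to the end of the proof of Theorem 3.3(i), constants $C$ depend only on $p,\mu,\alpha,M,\gamma$.

**Lemma 4.1:** (1) *Assume (C1) with $p\ge2$. For every $c\in\mathbb R^N$ and every permutation $\pi$,*

$$\Big\|\max_{k\le N}\Big|\sum_{i\le k}c_{\pi(i)}\varepsilon_{\pi(i)}\Big|\Big\|_p\le C\|c\|.$$

(2) *Let $S_0=0,S_1,\dots,S_N$ be random variables, let $0=F_0\le\dots\le F_N\le1$, and let $q>1$. If $E|S_n-S_m|^p\le(F_n-F_m)^q$ for all $m<n$, then $E\max_n|S_n|^p\le C(p,q)$.*

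Part (1) follows by applying the maximal inequalities of Matula [15] and Shao [20] to the NA families $\{c_i^+\varepsilon_i\}$ and $\{c_i^-\varepsilon_i\}$. Part (2) is Theorem 1 of Móricz [16]. Both extend to complex $c$ and $S_n$ by taking real and imaginary parts.

The next lemma is the main step. It bounds all derivatives of $Z_n$ with respect to the working covariance, uniformly in $n$. Fix $N$, $\lambda$ and $\theta_0\in\Theta$, let $\Sigma$ and $R_n$ correspond to $(\theta_0,\lambda)$, and put $\Delta=x'R_Nx$. We may suppose $\Delta>0$, since otherwise $x$ is orthogonal to $\mathcal C_N$ and every $Z_n$ with $n\le N$ vanishes. For $k\ge0$, let $X_n[B_1,\dots,B_k]$ be the average of

$$\varepsilon'R_nB_1R_nB_2\cdots R_nB_kR_nx$$

over all orderings of $B_1,\dots,B_k$. This is a symmetric multilinear form. For $k=0$ it equals $Z_n(\theta_0,\lambda)$.

**Lemma 4.2:** *Assume (C1) and (C2). Let $B_1,\dots,B_k$ be real symmetric matrices of norm at most $\kappa$, diagonal in case (C2)(ii). There is an $L=L(p)\ge1$ such that*

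$$\Big\|\max_{n\le N}|X_n[B_1,\dots,B_k]|\Big\|_p\le CL^k\Delta^{1/2}.\tag{4.1}$$

**Proof:** We have $\|R_n\|\le\kappa^{-1}$ and $\kappa\|R_nx\|^2\le x'R_n\Sigma R_nx=x'R_nx\le\Delta$.

*Case (C2)(i).* Let $B$ be real symmetric with $\|B\|\le\kappa$. The function

$$c_n(\zeta)=R_n(\Sigma+\zeta B)x=\sum_{k\ge0}(-\zeta R_nB)^kR_nx$$

is analytic for complex $|\zeta|<1$, and $\|c_n(\zeta)\|\le2(\Delta/\kappa)^{1/2}$ for $|\zeta|\le1/2$.

For real $|\tau|\le1/2$ we have $\Sigma+\tau B\ge\Sigma/2\ge\kappa I/2$. By (2.1), $\Delta_n(\tau):=x'c_n(\tau)$ is nondecreasing in $n$ and is at most $2\Delta$. For $m<n$, the vector $c_m(\tau)$ is the orthogonal projection of $c_n(\tau)$ onto $\mathcal C_m$ in the inner product defined by $\Sigma+\tau B$. Hence

$$\frac\kappa2\|c_n(\tau)-c_m(\tau)\|^2\le\Delta_n(\tau)-\Delta_m(\tau).\tag{4.2}$$

This orthogonality is lost for nonreal $\zeta$, but enough of (4.2) survives. Put

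$$\varphi(\zeta)=\frac{\kappa}{16\Delta}\|c_n(\zeta)-c_m(\zeta)\|^2.$$

Then $\varphi\le1$ for $|\zeta|\le1/2$, and $\log\varphi$ is subharmonic unless $\varphi\equiv0$. For nonreal $|\zeta|<1/2$, consider harmonic measure at $\zeta$ for the upper or lower half-disc of radius $1/2$ that contains $\zeta$. Write its restriction to the diameter $[-1/2,1/2]$ as $w_\zeta P_\zeta$, where $P_\zeta$ is a probability measure. Since $w_\zeta\to1$ as $\zeta\to0$, there is an $r=r(p)\in(0,1/2)$ such that

$$w_\zeta\ge w:=\tfrac12+\tfrac1p\qquad\text{for }|\zeta|=r.$$

Fix such a $\zeta$ and set $F_n=(2\Delta)^{-1}\int\Delta_n\,dP_\zeta$. Then $0=F_0\le\dots\le F_N\le1$. Subharmonicity, Jensen's inequality and (4.2) give

$$\log\varphi(\zeta)\le w_\zeta\int\log\varphi\,dP_\zeta\le w_\zeta\log(F_n-F_m)\le w\log(F_n-F_m).$$

By Lemma 4.1(1),

$$E\big|\varepsilon'(c_n(\zeta)-c_m(\zeta))\big|^p\le C\Delta^{p/2}(F_n-F_m)^{pw/2}.$$

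Here $pw/2=p/4+1/2>1$, so Lemma 4.1(2) yields

$$\Big\|\max_{n\le N}|\varepsilon'c_n(\zeta)|\Big\|_p\le C\Delta^{1/2}$$

for all nonreal $\zeta$ with $|\zeta|=r$.

The $k$th Taylor coefficient of $\varepsilon'c_n(\zeta)$ is $(-1)^kX_n[B,\dots,B]$. Cauchy's formula and Minkowski's inequality therefore give (4.1) for equal arguments, with $r^{-k}$ in place of $L^k$. For unequal arguments, let $\delta_1,\dots,\delta_k$ be independent random signs and put $B_\delta=k^{-1}\sum\delta_iB_i$. Then $\|B_\delta\|\le\kappa$ and

$$X_n[B_1,\dots,B_k]=\frac{k^k}{k!}\,E_\delta\big\{\delta_1\cdots\delta_kX_n[B_\delta,\dots,B_\delta]\big\}.$$

This proves (4.1) with $L=e/r$.

*Case (C2)(ii).* Now $\dim\mathcal C_n=n-1$. Put $q_1=0$. For $n\ge2$, choose $q_n\in\mathcal C_n$ which is $\Sigma$-orthogonal to $\mathcal C_{n-1}$, satisfies $q_n'\Sigma q_n=1$, and has $n$th entry $q_n(n)>0$. Then $R_n=\sum_{j\le n}q_jq_j'$.

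Let $z$ be the $n$th unit vector. Truncating a function $h$ to take values in $[0,1]$ increases neither $\int h'^2$ nor any $|z_i-h(t_i)|$. So the fitted values for $z$, which are unique, lie in $[0,1]$. By Remark 2.1, the first $n-1$ entries of $R_nz=q_n(n)q_n$ are nonpositive.

Thus the matrix $A$ with columns $q_1,\dots,q_N$ has a nonnegative diagonal and nonpositive off-diagonal entries, and $|A|=2\operatorname{diag}A-A$. Since $AA'=R_N$,

$$\big\||A|\big\|\le3\|A\|\le3\kappa^{-1/2},\qquad\|A'x\|^2=\Delta.$$

Put $W=|A||A|'$ and $c_n=R_nB_1\cdots R_nB_kR_nx$. Expanding every $R_n$ as a sum, we find that the vector $v=\sum_n|c_n-c_{n-1}|$ satisfies, entrywise,

$$v\le W|B_1|\cdots W|B_k|\,|A|\,|A'x|.$$

Hence $\|v\|\le3\cdot9^k(\Delta/\kappa)^{1/2}$.

For each $i$ with $v_i>0$, draw an index $\tau_i$, independently of $\varepsilon$, with $P(\tau_i=n)=|c_n(i)-c_{n-1}(i)|/v_i$. Let $\delta_i$ be the sign of the increment so selected. Then

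$$\varepsilon'c_n=E_\tau\sum_{i:\ \tau_i\le n}\delta_iv_i\varepsilon_i.$$

For fixed $(\tau_i)$, these sums are partial sums in one ordering of the indices. Minkowski's inequality and Lemma 4.1(1) give $\|\max_n|\varepsilon'c_n|\|_2\le C\|v\|$. This proves (4.1) with $L=9$. ∎

We next sum these derivatives along a multiscale expansion of $V_\theta$. Analytic dependence on coefficients is combined with summable expansions in a similar way in the theory of parametric elliptic equations; see Cohen, DeVore and Schwab [6].

**Lemma 4.3:** *Assume (C1) and (C2). There is a function $b(\eta)$, depending only on $\alpha$ and $M$ and tending to zero as $\eta\to0$, such that $\|V_\theta-V_{\theta_0}\|\le\kappa b(\eta)$ whenever $\theta\in\Theta$ and $d(\theta,\theta_0)\le\eta$. If $b(\eta)\le1/(2L)$, then*

$$\Big\|\max_{n\le N}\ \sup_{\theta\in\Theta:\ d(\theta,\theta_0)\le\eta}|Z_n(\theta,\lambda)-Z_n(\theta_0,\lambda)|\Big\|_p\le Cb(\eta)D_N(\lambda)^{1/2}.\tag{4.3}$$

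*Moreover,*

$$\Big\|\max_{n\le N}\ \sup_{\theta\in\Theta,\ \lambda\le\lambda'\le2\lambda}|Z_n(\theta,\lambda')|\Big\|_p\le CD_N(\lambda)^{1/2}.\tag{4.4}$$

**Proof:** Let $H_{lj}$ be the Haar functions on $[0,1]$, scaled to take values in $\{0,\pm1\}$. Level $l=0$ consists of the constant one, and level $l\ge1$ consists of $2^{l-1}$ functions with disjoint supports. We use half-open dyadic intervals, closed at $1$. Then $s=\sum_{l,j}s_{lj}H_{lj}$ uniformly on $[0,1]$, with $|s_{lj}|\le C2^{-l\alpha}$.

Write $H_{lj}$ also for the matrix $\operatorname{diag}(H_{lj}(u_i))$. For $m\ge0$, let $U_m$ be the matrix with ones at distance $m$ from the diagonal and zeros elsewhere, so that $\|U_m\|\le2$. For $\nu=(l,l',m)$ and $\iota=(j,j')$, put

$$B_{\nu\iota}=\frac\kappa4\big(H_{lj}U_mH_{l'j'}+H_{l'j'}U_mH_{lj}\big),\qquad a_{\nu\iota}(\theta)=\frac2\kappa s_{lj}s_{l'j'}\rho(m).$$

Then $V_\theta=\sum_\nu\sum_\iota a_{\nu\iota}(\theta)B_{\nu\iota}$. In case (C2)(ii) only $m=0$ is needed, and all these matrices are diagonal.

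Let $\delta_\iota=\delta_j\tilde\delta_{j'}$, where all the $\delta_j$ and $\tilde\delta_{j'}$ are independent random signs. The variables $\delta_\iota$ are orthonormal. Because the supports within a level are disjoint,

$$B_\nu(\delta):=\sum_\iota\delta_\iota B_{\nu\iota}\quad\text{satisfies}\quad\|B_\nu(\delta)\|\le\kappa.$$

For any vector $a$ we have $\sum_\iota a_\iota B_{\nu\iota}=E_\delta\{(\sum_\iota a_\iota\delta_\iota)B_\nu(\delta)\}$, so this matrix has norm at most $\kappa\|a\|$.

If $d(\theta,\theta_0)\le\eta$, then

$$\|a_\nu(\theta)-a_\nu(\theta_0)\|\le b_\nu(\eta):=C2^{(l+l')/2}\min\big\{\eta,\ 2^{-(l+l')\alpha}(1+m)^{-2\alpha}\big\}.$$

As $\alpha>1/2$, dominated convergence shows that $b(\eta):=\sum_\nu b_\nu(\eta)$ is finite and tends to zero with $\eta$. The matrix $B=V_\theta-V_{\theta_0}$ has norm at most $\kappa b(\eta)$, which is the first assertion.

Now let $b(\eta)\le1/(2L)$. The Neumann series gives

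$$Z_n(\theta,\lambda)-Z_n(\theta_0,\lambda)=\sum_{k\ge1}(-1)^kX_n[B,\dots,B].$$

Expand each argument $B$, and apply the Cauchy–Schwarz inequality in $\iota_1,\dots,\iota_k$. This yields

$$|X_n[B,\dots,B]|\le\sum_{\nu_1,\dots,\nu_k}b_{\nu_1}(\eta)\cdots b_{\nu_k}(\eta)\,Y_n(\nu_1,\dots,\nu_k),$$

where, with independent copies $\delta^1,\dots,\delta^k$ of the sign arrays,

$$Y_n^2=\sum_{\iota_1,\dots,\iota_k}X_n[B_{\nu_1\iota_1},\dots,B_{\nu_k\iota_k}]^2=E_\delta\,X_n[B_{\nu_1}(\delta^1),\dots,B_{\nu_k}(\delta^k)]^2.$$

The variables $Y_n$ do not depend on $\theta$. Minkowski's inequality in $L^{p/2}$ and Lemma 4.2 give $\|\max_nY_n\|_p\le CL^k\Delta^{1/2}$. Hence the left side of (4.3) is at most

$$C\Delta^{1/2}\sum_{k\ge1}(Lb(\eta))^k\le Cb(\eta)\Delta^{1/2},$$

and (2.3) completes the proof of (4.3).

Fix $\eta>0$ with $b(\eta)\le1/(2L)$, and cover $\Theta$ by balls of radius $\eta$. Their number depends only on $p,\alpha,M$. Inequality (4.3), together with (4.1) for $k=0$, proves (4.4) with $\lambda'$ held equal to $\lambda$. Finally, for $a=\lambda'/\lambda\in[1,2]$,

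$$Z_n((s,\rho),\lambda')=aZ_n((s,a\rho),\lambda),\qquad(s,a\rho)\in\Theta_{2M}.$$

The bound just proved, with $2M$ in place of $M$, therefore gives (4.4). All suprema are measurable because $Z_n$ is continuous in $(\theta,\lambda)$. ∎

**Proof of Theorem 3.3:** (i) For integers $j\in\mathbb Z$ and $r\ge0$, let

$$Z^*_{jr}=\sup\big\{|Z_n(\theta,\lambda)|:\ D_n(2^j)\le2^{r+1},\ \theta\in\Theta,\ 2^j\le\lambda\le2^{j+1}\big\},$$

with $\sup\emptyset=0$. The admissible $n$ form an initial segment of the positive integers. So (4.4) and monotone convergence give $\|Z^*_{jr}\|_p\le C2^{r/2}$. Since $\gamma p>1$, the variable

$$\xi_0^p=\sum_{j,r}\Big(\frac{Z^*_{jr}}{2^{r/2}[(1+r)(1+|j|)]^\gamma}\Big)^p$$

has expectation at most $C$.

Given $n$ and $\lambda$ with $D_n(\lambda)\ge1$, choose $j$ and $r$ with $2^j\le\lambda<2^{j+1}$ and $2^r\le D_n(\lambda)<2^{r+1}$. Then $D_n(2^j)\le2^{r+1}$, and

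$$\sup_\theta|Z_n(\theta,\lambda)|\le Z^*_{jr}\le C\xi_0D_n(\lambda)^{1/2}\big[(1+\log D_n(\lambda))(1+|\log\lambda|)\big]^\gamma.$$

Also $|g'R_nx|\le(g'R_ng)^{1/2}(x'R_nx)^{1/2}$. Now (2.2) and (2.3) give (3.2).

(ii) Insert $G_n(\lambda)\le\lambda J(g)$ in (3.2). For $\lambda\in[M^{-1},M]$, the quantity $D_n(\lambda)$ is within a factor $M$ of $D_n$, and (3.3) follows. Under the second set of conditions, $D_n(\hat\lambda_n)\to\infty$ and $|\log\hat\lambda_n|=O(\log D_n(\hat\lambda_n))$ a.s. The right side of (3.2) again tends to zero.

(iii) Let $d(\theta,\theta_0)\le\eta$ with $b=b(\eta)\le1/(2L)$, and let $\tilde\Sigma$ and $\tilde R_n$ correspond to $\theta$. Then $(1-b)\Sigma\le\tilde\Sigma\le(1+b)\Sigma$. By (2.1), $-2bR_n\le\tilde R_n-R_n\le2bR_n$, and hence

$$|z'(\tilde R_n-R_n)x|\le2b\,(z'R_nz)^{1/2}(x'R_nx)^{1/2}.$$

Take $z=x$ and $z=g$, and use (4.3). Uniformly over these $\theta$, the denominator of (2.2) changes by a factor $1+O(b)$, and the numerator changes by $O(bD_n^{1/2})$ in $L^p$. The numerator at $\theta_0$ is $O(D_n^{1/2})$ in $L^p$. Therefore

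$$\Big\|D_n^{1/2}\sup_{d(\theta,\theta_0)\le\eta}|\hat\beta_n(\theta,\lambda)-\hat\beta_n(\theta_0,\lambda)|\Big\|_p\le C'b(\eta),$$

with $C'$ independent of $n$ and $\eta$. Let $n\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 3.2:** (a)⇒(b). Suppose that $D_n$ is bounded. Write the minimizers as $h_{0n}+h_{1n}$, with $h_{0n}\in\mathcal G_0$ and $\|h_{1n}\|_{\mathcal H}$ bounded. Along a subsequence, $h_{1n}$ converges weakly in $\mathcal H$, hence pointwise. For each $i$ the numbers $h_{0n}(t_i)$ are bounded, so along a further subsequence they converge for every $i$. The restrictions of $\mathcal G_0$ to the design form a finite dimensional space, which is closed under pointwise limits. Fatou's lemma now gives an $h\in\mathcal G$ with $\sum(x_i-h(t_i))^2<\infty$, contrary to (a).

(b)⇒(c) is Theorem 3.3(ii), and (c)⇒(d) is immediate.

(d)⇒(a). If $\sum(x_i-h(t_i))^2<\infty$ for some $h\in\mathcal G$, then the normal laws of the whole sequence $(y_i)$ under $(\beta,g)=(1,0)$ and $(0,h)$ are equivalent. No sequence of statistics can converge in probability to $1$ under the first law and to $0$ under the second. ∎

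**Proof of Theorem 3.4:** (i) Let block $k$ of the design consist of $2^{k^2}$ pairs, indexed by $0\le j<2^{k^2}$. The two members of pair $j$ share a value of $t$, have $u=j2^{-k^2}$, and have opposite values $x=\pm2^{-(k^2+1)/2}$. Each block contributes one to $\sum x_i^2$. Let $n_k$ be the last index of block $k$.

Take $V_\theta=\operatorname{diag}(1/w(u_i))$. The vector $(w(u_i)x_i)_{i\le n_k}$ is orthogonal to every function of $t$, so it equals $R_{n_k}x$. Hence $D_{n_k}=k$, condition (C3) holds, and

$$\hat\beta_{n_k}=\frac{Z(w)}{\sum_{i\le n_k}w(u_i)x_i^2},\qquad Z(w)=\sum_{i\le n_k}w(u_i)x_iy_i.$$

Let $\Lambda_{lj}$ be the tent function of height one on $[j2^{-l},(j+1)2^{-l}]$. For fixed $l<k^2$, the variables $Z(\Lambda_{lj})$, $0\le j<2^l$, are independent, centered and normal. Block $k$ alone makes their variances at least $2^{-l}/8$. By Chebyshev's inequality,

$$P\Big(2^{-l/2}\sum_j|Z(\Lambda_{lj})|<\tfrac18\Big)\le C2^{-l}.$$

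Define

$$\psi_k=\sum_{k\le l<k^2}2^{-l/2}\sum_j\operatorname{sign}(Z(\Lambda_{lj}))\,\Lambda_{lj}.$$

By the Borel–Cantelli lemma, $Z(\psi_k)\ge(k^2-k)/8$ for all large $k$, a.s. The functions $\psi_k$ are uniformly bounded, and

$$|\psi_k(u)-\psi_k(u')|\le\sum_l2^{-l/2}\min(2,\,2^{l+1}|u-u'|)\le C|u-u'|^{1/2}.$$

For a small fixed $a>0$, both weights $w=1\pm a\psi_k$ lie in $[1/2,2]$ and give an admissible $s=w^{-1/2}$. Choose the one with the larger $|Z(w)|$, and use $w=1$ at all other sample sizes. Then $|\hat\beta_{n_k}|\ge a(k-1)/16$ for all large $k$, a.s.

(ii) We use the classical rearrangement of the Haar system due to Ul'yanov; see Kashin and Saakyan [11] and Olevskii [17]. Let $\omega_1,\omega_2,\dots$ be independent and uniform on $[0,1)$. For a dyadic interval $Q\subset[0,1)$, let $H_Q$ equal $-1$ on its left half, $1$ on its right half, and $0$ elsewhere. Stage $k$ makes two passes through the dyadic intervals of lengths $2^{-l}$, $0\le l<k^4$.

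The first pass is in order of decreasing length. Each $Q$ receives the next unused site $t=2^j$, $j=1,2,\dots$, and one observation with

$$x_Q=k^{-2}|Q|^{1/2},\qquad\varepsilon_Q=|Q|^{-1/2}H_Q(\omega_k).$$

The second pass is in order of increasing midpoint. It adds one observation at the site of each $Q$, with $x=0$ and $\varepsilon=0$.

The errors are martingale differences with variances at most one. Each stage has $\sum x_Q^2=1$, and contributes at least $1/2$ to $\sum(x_i-h(t_i))^2$ for any $h$. So (C3) holds, and $D_n\le k$ during stage $k$.

Consider the spline fit to $x$. Its values $h_j$ at the sites $2^j$ lie in $[0,1]$. If site $j$ has $m_j\in\{1,2\}$ observations with mean $\bar x_j$, the normal equation there is

$$m_j(\bar x_j-h_j)=2^{1-j}(h_j-h_{j-1})+2^{-j}(h_j-h_{j+1}),$$

where terms for unused sites are omitted. Thus $|\bar x_j-h_j|\le3\cdot2^{-j}$, and

$$Z_n=\frac12\sum_{Q\text{ visited twice}}x_Q\varepsilon_Q+O(1)\quad a.s.$$

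The sum extends over all stages so far. The remainder is bounded, uniformly in $n$, by a series with finite expectation.

Stop the second pass of stage $k$ after the last midpoint not exceeding $\omega_k$. During this part of the pass, the sum has grown by $k^{-2}$ times the number of ones among the first $k^4$ binary digits of $\omega_k$. This is at least $k^2/4$ for all large $k$, a.s. Hence $|Z_n|\ge k^2/16-O(1)$ at some time in stage $k$, and $\hat\beta_n=Z_n/D_n$ is a.s. unbounded. ∎

**Proof of Theorem 3.5:** For sufficiency it is enough to find finitely supported vectors $c_k$ with

$$c_k'x=1,\qquad\sum_k\|c_k\|^2<\infty,\qquad c_k'g\to0\ \text{ for every }g\text{ in the class}.\tag{4.5}$$

Indeed, $c_k'y\to\beta$ a.s. by Lemma 4.1(1). At sample size $n$ we use the largest $k\le n$ for which $c_k'y$ is observable.

(i) Let $\mathcal B_k$ be the set of functions whose supremum norm and Lipschitz constant are at most $k$. The distance in $\mathbb R^n$ from $x$ to $\mathcal B_k$ tends to infinity with $n$, since otherwise the Arzelà–Ascoli theorem and Fatou's lemma would contradict the condition.

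Choose $n$ so that this distance is at least $k$. Let $h_k$ be a nearest element of $\mathcal B_k$, and put $r=x-h_k$. Since $\mathcal B_k$ is convex and symmetric, $|r'h|\le r'h_k$ for all $h\in\mathcal B_k$. Also $r'x=\|r\|^2+r'h_k$. Thus $c_k=r/(r'x)$ satisfies $\|c_k\|\le1/k$ and $|c_k'h|\le1$ on $\mathcal B_k=k\mathcal B_1$, which gives (4.5). Necessity follows as in Theorem 3.2.

(ii) If $\sum_{i\le n}(x_i-\bar x_{ni})^2\to\infty$, take $c_k$ proportional to $(x_i-\bar x_{ni})_{i\le n}$ along a sufficiently sparse sequence of $n$. These vectors annihilate every $g$, and (4.5) follows.

Next suppose that there are $\delta>0$ and indices $i_l,j_l\to\infty$ with

$$t_{i_l}-t_{j_l}\to0,\qquad|x_{i_l}-x_{j_l}|\ge\delta.\tag{4.6}$$

We may take the pairs to be disjoint. Let $c_k'y$ be the average of $(y_{i_l}-y_{j_l})/(x_{i_l}-x_{j_l})$ over $l\le k^2$. Then (4.5) holds by uniform continuity of $g$.

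If no sequences satisfy (4.6), then $x_i$ is Cauchy along every subsequence on which $t_i$ converges, and its limit $h(t)$ depends only on the limit $t$ of the $t_i$. A diagonal argument shows that $h$ is continuous on the closed set of these limits. Extend it continuously to $T$. By compactness, $x_i-h(t_i)\to0$. So the absence of such an $h$ implies (4.6), and sufficiency is proved.

For necessity we use a category argument of the kind introduced by Le Cam and Schwartz [13]. Suppose that the nondecreasing sums $\sum_{i\le n}(x_i-\bar x_{ni})^2$ are bounded, that $x_i-h(t_i)\to0$ for a continuous $h$, and that $\beta_n^*$ is consistent. The closed sets

$$\big\{g\in C(T):\ P_{0,g}(\beta_n^*<\tfrac12)\ge\tfrac12\text{ for all }n\ge N\big\},\qquad N\ge1,$$

cover $C(T)$. By Baire's theorem, one of them contains a closed ball with some center $g_0$ and radius $r>0$.

Choose $N'$ so that $|x_i-h(t_i)|\le r$ for $i>N'$. For each $n$, choose a continuous $h_n$ with $|h_n|\le r$ such that, for $N'<i\le n$, the value $h_n(t_i)$ is the mean of $x_j-h(t_j)$ over those $j\in(N',n]$ with $t_j=t_i$. Then

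$$\sup_n\sum_{i\le n}\big(x_i-h(t_i)-h_n(t_i)\big)^2<\infty.$$

So the laws of $(y_1,\dots,y_n)$ under $(1,g_0-h)$ and $(0,g_0+h_n)$ are mutually contiguous. The event $\{\beta_n^*<1/2\}$ has probability tending to zero under the former, and at least $1/2$ under the latter for all large $n$. This contradiction completes the proof. ∎
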